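# Local Perturbation Nearly Matches Any One-Shot Release for Agnostic Cross-Domain Recommendation with a Known Auxiliary Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-invasive cross-domain sequential recommendation, an auxiliary server sends one differentially private message about its users' histories to a target domain. We ask how much the trusted server adds over users who perturb their own histories. Assume that the distribution of auxiliary histories is public. Assume also that the learner must compete, for every target behaviour, with the finite model class from which it selects. We prove that if some server release on $n$ users gives regret $\alpha$ in hit ratio or NDCG, then a local mechanism with the same privacy guarantee gives regret $O(\alpha J)$ with $O(n\Lambda J)$ users. Here $\Lambda$ is logarithmic in the number of possible target records, and $J=O(\log(n\Lambda/\alpha))$. The overhead does not depend on the auxiliary record space, the privacy budget or the model class. The reduction is statistical rather than computational. It extends to all bounded rewards on convex families of noisy behaviours, with nearly optimal dependence on the noise level. We also determine, up to constants depending on $k$, the best worst-case share of a pure $k$-gram signal that survives sequential differential privacy. This second result holds for budgets $\epsilon\ge1$ and uniform histories of length at most $\sqrt m$ over $m$ items.

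## I. Introduction

A cross-domain sequential recommender predicts a user's behaviour in a target domain with the help of that user's history in an auxiliary domain. When the domains belong to different organizations, the history must be protected before it is shared.

Lin, Pan and Ming [1] proposed PriCDSR for this purpose. The auxiliary server perturbs its data once, under sequential differential privacy (SDP), which protects item IDs and their order. The target then trains a base model of its choice, and nothing is sent back. Their paper closes by suggesting that users might perturb their own data instead of relying on the server.

This raises a question about the whole architecture: *what is the best that a one-shot release can do, and does it need a server?* A trusted curator can be exponentially more powerful than local perturbation [2]. Although the mechanism of [1] treats users separately, a server could cluster them, train a generative model, or encode many histories jointly. We will see that joint encoding sometimes helps. Nevertheless, for agnostic learning under hit ratio (HR) or normalized discounted cumulative gain (NDCG), its advantage is only logarithmic.

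The main contributions are as follows.

(i) We turn any server mechanism into a non-interactive local mechanism with the same privacy guarantee. Suppose that the auxiliary distribution is public, the target behaviours form a convex noisy family, and the learner selects from its benchmark class. Then the number of users grows by the inverse noise level times logarithmic factors, and the regret grows by a logarithmic factor (Theorem 2). For agnostic learning under HR or NDCG, no noise assumption is needed (Corollary 1).

(ii) We show that the inverse noise level cannot be removed for general rewards (Proposition 1).

(iii) For uniform histories of length $L\le\sqrt m$ and $1\le\epsilon\le\ln m$, we show that the optimal worst-case share of a pure $k$-gram signal is
$$\Theta_k\!\left((e^\epsilon/m)^{k-1}\min\{1,Le^\epsilon/m\}\right).$$
An explicit local mechanism attains it, whereas PriCDSR keeps $O_k((e^\epsilon/m)^{2k})$ (Theorem 3).

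## II. Related Work

### A. Privacy-Preserving Cross-Domain Recommendation

PriCDR [3] releases a private rating matrix and then trains in the target domain. PriCDSR [1] carries this two-stage design over to sequences and evaluates it experimentally. Both study particular mechanisms, while our results concern all mechanisms with this design.

### B. Differential Privacy for Vertically Partitioned Data

McGregor et al. [4] showed that two-party privacy forces error about $\sqrt n$ for the Hamming distance, which randomized response attains. Chakraborty, Auddy and Cai obtained minimax rates for correlation [5] and linear regression [6] when the columns are held by different private servers. These rates concern particular tasks.

Ghazi et al. [7] formalized the one-message model as feature-oblivious label privacy. They found the local randomizer that minimizes the loss between a true label and its noisy version. Edmonds, Nikolov and Pitassi [8] characterized agnostic learning within the non-interactive local model.

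We are not aware of a published reduction from one-shot releases to local mechanisms with near-linear overhead for arbitrary private records and model classes.

### C. Techniques

Placing one real input among simulated inputs is standard in information complexity [9]. Hybrid arguments were combined with strong data processing inequalities in [10]. Choosing a time at which conditional mutual information is small comes from the pinning lemma and correlation rounding [11], [12]. Our proof iterates this step, using the server itself to compress side information between iterations. Our explicit mechanism uses asymmetric rates as in optimized unary encoding [13].

## III. Preliminaries

### A. Problem Definition

An auxiliary history is a sequence of length $L$ over the items $[m]$, without repeated items and padded in front with zeros. Let $\mathcal X$ be the set of histories, and let $\mathcal Y$ be a finite set of target records.

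Users are independent. User $i$ has $X_i\sim\pi$ and $Y_i\sim W(\cdot\mid X_i)$. The distribution $\pi$ is public, and the channel $W$, called the *behaviour*, is unknown. The server sends $Z=\mathcal M(X_1,\dots,X_n)$, so the target observes $(Z,Y_1,\dots,Y_n)$. Write $P_W$ for the law of this observation.

Let $\mathcal A$ be a finite class of recommenders of any size, such as a network with finite-precision weights. Let $r(a,x,y)\in[0,1]$ be a reward. Any fixed perturbation of $x$ at serving time can be absorbed into $r$. Put
$$r(a,W)=\mathbb E\,r(a,X,Y),\qquad V(W)=\max_{a\in\mathcal A}r(a,W).$$
A *learner* is a randomized map from observations to some $\hat a\in\mathcal A$. Its *regret* is $V(W)-\mathbb E\,r(\hat a,W)$.

**Definition 1 (Noisy Behaviours and Balanced Rewards).** A behaviour is *$\eta$-noisy*, for $0<\eta<1$, if $W(y\mid x)\ge\eta/|\mathcal Y|$ for all $x,y$. Let $U$ be the behaviour that outputs a uniform record. A reward is *balanced* if $r(a,U)$ does not depend on $a$.

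For example, let $\mathcal Y$ consist of all pairs (target history, next item). Let each recommender map the two histories to a fixed-length list of distinct items. Under $U$, the next item is uniform and independent of the list. Hence HR and NDCG, computed over the whole catalogue, are balanced. For target histories of length $L$ over $m_T$ items, $\ln|\mathcal Y|=O(L\log m_T)$.

### B. Sequential Differential Privacy

**Definition 2 (SDP, after [1]).** Two histories are neighbours if they differ by changing one entry or swapping two entries. A mechanism is $(\epsilon,\delta)$-SDP if
$$\Pr[\mathcal M(\mathbf x)\in E]\le e^\epsilon\Pr[\mathcal M(\mathbf x')\in E]+\delta$$
for every event $E$, whenever $\mathbf x'$ is obtained from $\mathbf x$ by replacing one history with a neighbour. We write $\epsilon$-SDP when $\delta=0$.

A *local* mechanism takes one history as input and is run independently by each user. We write $D$ for Kullback–Leibler divergence and $I$ for mutual information, both in nats.

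## IV. Two Local Mechanisms

### A. The Localization $\mathcal L_{\mathcal M}$

Given a server mechanism $\mathcal M$ for $n$ users, a user with history $x$ proceeds as follows.

1. Draw an index $\iota$ uniformly from $[n]$.
2. Set $X_\iota=x$, and draw the other $n-1$ rows $X_{-\iota}$ independently from $\pi$.
3. Report $R=(\iota,X_{-\iota},\mathcal M(X_1,\dots,X_n))$.

The index and the simulated rows may be public randomness. The target observes $O=(R,Y)$ for each real user. Write $q_W$ for the law of $O$. Note that $q_W$ is affine in $W$, whereas $P_W$ generally is not.

### B. The Item-Wise Mechanism $\mathcal B$

PriCDSR randomizes the item at each position. The mechanism $\mathcal B$ instead randomizes a coarse position for each item. Let $\epsilon\ge1$, $m\ge3$ and $1\le k\le L\le\sqrt m$. Put
$$\theta=\min\{e^\epsilon,m\},\qquad s=\Big\lfloor\frac{L+1}{k+1}\Big\rfloor,\qquad b=\max\Big\{1,\Big\lfloor\frac{L\theta}{4km}\Big\rfloor\Big\},$$
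$$d=kb,\qquad p=\frac1{2k\theta},\qquad \gamma=\frac1{64k^3}.$$
Then $s\ge L/(4k)$ and $b\le s$. Since $L\theta/m\le\sqrt\theta$, we also have
$$d\le\max\{k,\sqrt\theta/4\},\qquad dp\le1/2.\tag{1}$$

Starting at position 1, mark $s$ *sessions* of $k$ consecutive positions, with one unmarked position between successive sessions. Divide the sessions into $b$ groups as evenly as possible. The $j$th position of a session in group $\beta$ has *label* $(\beta,j)$, so there are $d$ labels.

The *state* $z_v$ of item $v$ is the label of its position. It is $0$ if $v$ is absent or its position is unmarked. Independently for every $v\in[m]$, the mechanism outputs $o_v$, where for each label $c$
$$\Pr[o_v=c]=p+\gamma\Big(\frac{\mathbf 1[z_v\ne0]}{d}+\mathbf 1[z_v=c]\Big).\tag{2}$$
With the remaining probability, $o_v=0$.

For example, take $k=2$, $b=1$ and the history $(0,0,0,1,2,3,4,5)$. Items 1 and 4 have state $(1,1)$, items 2 and 5 have state $(1,2)$, and all other items have state $0$. The output is two noisy baskets. In general, the baskets contain $O(L+m/\theta)$ items in expectation.

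## V. Privacy Analysis

**Theorem 1.** *If $\mathcal M$ is $(\epsilon,\delta)$-SDP, so is $\mathcal L_{\mathcal M}$. The same holds for any other neighbour relation on histories. Under the conditions of Section IV-B, $\mathcal B$ is $\epsilon$-SDP.*

*Proof.* For $\mathcal L_{\mathcal M}$, apply the guarantee of $\mathcal M$ for each fixed $(\iota,X_{-\iota})$ and average.

For $\mathcal B$, the likelihood ratio between two neighbours is a product over the items whose states differ. There are two cases.

**Case 1.** At most one item moves from a label to $0$, and at most one moves from $0$ to a label. The first contributes at most $1+2\gamma/p\le1+\theta/16$. The second contributes at most $(1-dp)/(1-dp-2\gamma)\le16/15$. The product is at most $(16+\theta)/15\le\theta$.

**Case 2.** Two items exchange labels. Each contributes at most $1+\min\{d,\gamma/p\}$. If $\sqrt\theta\ge4k$, then (1) bounds this by $1+\sqrt\theta/4\le\sqrt\theta$. Otherwise $\gamma/p=\theta/(32k^2)<1/2$, and the contribution is at most $3/2\le\sqrt\theta$.

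In both cases, the ratio is at most $\theta\le e^\epsilon$. ∎

## VI. Theoretical Evaluations

We study three research questions. RQ1: Can local perturbation replace an arbitrary server? RQ2: When does a server have a real advantage? RQ3: How much sequential signal survives a given budget?

### A. Server and Local Perturbation (RQ1)

Put
$$\Lambda=2+\ln(|\mathcal Y|/\eta),\qquad K=n\Lambda/\eta.$$

**Theorem 2.** *Fix a public $\pi$, a finite class $\mathcal A$ and a reward in $[0,1]$. Let $\mathcal W$ be a convex set of $\eta$-noisy behaviours. Suppose that a mechanism $\mathcal M$ on $n$ users admits a learner with regret at most $\alpha\in(0,1)$ for every $W\in\mathcal W$. Then, for every integer $J\ge1$, the local mechanism $\mathcal L_{\mathcal M}$ on*
$$N=\Big\lceil JK\,(K\Lambda/\alpha^2)^{1/J}\Big\rceil$$
*users admits a learner with regret at most $(J+2)\alpha$ for every $W\in\mathcal W$. In particular, $J=\lceil\ln(K\Lambda/\alpha^2)\rceil$ gives $N\le\lceil eJK\rceil$.*

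The proof does not use the structure of $\mathcal X$, so the theorem holds for any finite space of private records.

We first compare the information in the two kinds of observation. For a distribution $h$ on $\mathcal X$, write $hW$ for the induced distribution on $\mathcal Y$.

**Lemma 1.** *If $W$ is $\eta$-noisy, then for every behaviour $W'$ and all distributions $h,h'$,*
$$D(h'W'\|hW)\le D(h'\|h)+\frac\Lambda\eta\,D(h'W'\|h'W).$$

*Proof.* Let $\varphi(z)=z\ln z-z+1$ and $\psi(z)=\operatorname{sgn}(z-1)\sqrt{\varphi(z^2)}$. For $z^2=e^t\ne1$,
$$\psi'(z)^2=\frac{t^2}{t-1+e^{-t}}\le2+\max\{t,0\}.$$
For $t<0$, this follows from $e^{-t}\ge1-t+t^2/2$. For $t>0$, it is equivalent to $\tanh(t/2)\le t/2$. Hence $\psi$ is $\sqrt\Lambda$-Lipschitz on $[0,\sqrt{|\mathcal Y|/\eta}]$.

Put $u=h'W'$, $v=h'W$ and $w=hW$. Both $u/w$ and $v/w$ are at most $|\mathcal Y|/\eta$. Moreover, $\sqrt{D(u\|w)}$ is the $L^2(w)$ norm of $\psi(\sqrt{u/w})$, and similarly for $v$. The triangle inequality and the bound $\sum_y(\sqrt{u(y)}-\sqrt{v(y)})^2\le D(u\|v)$ give
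$$\sqrt{D(u\|w)}\le\sqrt{D(v\|w)}+\sqrt{\Lambda D(u\|v)}.$$

We can write $W=(1-\eta)W^\circ+\eta U$ for a channel $W^\circ$. Convexity and data processing then give $D(v\|w)\le(1-\eta)D(h'\|h)$. The lemma follows from the Cauchy–Schwarz inequality in the form $(\sqrt{(1-\eta)A}+\sqrt B)^2\le A+B/\eta$. ∎

The coefficient of $D(h'\|h)$ is exactly one. This lets us apply Lemma 1 once per user without an exponential loss.

**Lemma 2.** *If $W$ is $\eta$-noisy, then $D(P_{W'}\|P_W)\le K\,D(q_{W'}\|q_W)$ for every $W'$.*

*Proof.* Let $D_i$ be the divergence between the laws of
$$(Z,X_1,\dots,X_i,Y_{i+1},\dots,Y_n)$$
under $W'$ and under $W$. These divergences are finite because $W$ is positive. We have $D_n=0$ and $D_0=D(P_{W'}\|P_W)$.

Let $C_i=(Z,X_{<i},Y_{>i})$. Let $h'$ and $h$ be the conditional laws of $X_i$ given $C_i$ under $W'$ and $W$. The corresponding conditional laws of $Y_i$ are $h'W'$ and $hW$. By the chain rule and Lemma 1,
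$$D_{i-1}-D_i=\mathbb E_{W'}\big[D(h'W'\|hW)-D(h'\|h)\big]\le\frac\Lambda\eta\,\mathbb E_{W'}D(h'W'\|h'W).$$

Let $H_i$ be the conditional law of $X_i$ given $(Z,X_{-i})$. Neither $H_i$ nor its distribution depends on the behaviour. Given $(Z,X_{-i})$, the records $Y_{>i}$ are independent of $X_i$. Therefore $h'=\mathbb E_{W'}[H_i\mid C_i]$, and joint convexity gives
$$D_{i-1}-D_i\le\frac\Lambda\eta\,\mathbb E\,D(H_iW'\|H_iW).$$

Under $\mathcal L_{\mathcal M}$, the posterior of the real history is $H_\iota$. Thus
$$D(q_{W'}\|q_W)=\frac1n\sum_{i=1}^n\mathbb E\,D(H_iW'\|H_iW).$$
Summing the previous inequality over $i$ proves the lemma. ∎

Lemma 2 compares only two behaviours. A union bound over candidates would introduce the size of the model. To avoid this, we give the local learner a hint, initially the true behaviour. We then repeatedly replace the hint by the answer of a simulated server. Each replacement costs $\alpha$ in reward and reduces the information in the hint by a fixed factor. At the end, the hint can be discarded.

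*Proof of Theorem 2.* Fix a finitely supported prior for $W$ on $\mathcal W$. Given $W$, let $O_1,O_2,\dots$ be independent with law $q_W$. Write $O^t=(O_1,\dots,O_t)$.

A *hint at time $t$* is a finite-valued random variable $S$ such that, given $(W,S,O^t)$, the later observations are still independent with law $q_W$. For such a hint, put
$$G=\mathbb E[W\mid O^t,S],\qquad \bar G=\mathbb E[W\mid O^t].$$
Both belong to $\mathcal W$ by convexity. Define
$$\operatorname{val}(S,t)=\mathbb E\,V(G),\qquad \Delta(S,t)=I(S;O_{t+1}\mid O^t).$$
Since $q_W$ is affine in $W$, we have $\Delta(S,t)=\mathbb E\,D(q_G\|q_{\bar G})$. Lemma 2 therefore gives
$$\mathbb E\,D(P_G\|P_{\bar G})\le K\Delta(S,t).\tag{3}$$

**Step 1: the first hint.** For $S=W$ and $t=0$, we have $\operatorname{val}=\mathbb E\,V(W)$. Also $\Delta\le\Lambda$, because the likelihood ratio of $q_G$ to $q_{\bar G}$ is at most $|\mathcal Y|/\eta$.

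**Step 2: compressing a hint.** Put $\lambda=(K\Lambda/\alpha^2)^{1/J}$ and $T=\lceil\lambda K\rceil$. We claim that every hint $S$ at time $t$ yields a hint $S'$ at a deterministic time $\tau\in[t,t+T-1]$ with
$$\operatorname{val}(S',\tau)\ge\operatorname{val}(S,t)-\alpha,\qquad \Delta(S',\tau)\le\Delta(S,t)/\lambda.\tag{4}$$

Using fresh randomness, draw a server observation from $P_G$ and run the server's learner on it. Let $S'\in\mathcal A$ be the result. Given $(O^t,S)$, it is independent of $W$ and the later observations. In particular, it is a hint at every time $\tau\ge t$. The reward is affine in the behaviour and $G\in\mathcal W$, so
$$\mathbb E\,r(S',W)=\mathbb E\,r(S',G)\ge\operatorname{val}(S,t)-\alpha.\tag{5}$$
Since $S'\in\mathcal A$, for every $\tau\ge t$ we have
$$\operatorname{val}(S',\tau)\ge\mathbb E\,r\big(S',\mathbb E[W\mid O^\tau,S']\big)=\mathbb E\,r(S',W).$$
This proves the first part of (4).

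For the second part, the chain rule and data processing give
$$\sum_{\tau=t}^{t+T-1}\Delta(S',\tau)=I(S';O_{t+1},\dots,O_{t+T}\mid O^t)\le I(S';S\mid O^t).$$
The last term is at most the expected divergence of the law of $S'$ given $(O^t,S)$ from any reference law that depends only on $O^t$. As the reference, take the law of the learner's output under $P_{\bar G}$. By data processing and (3), the sum is at most $K\Delta(S,t)$. One of its $T$ terms is therefore at most $\Delta(S,t)/\lambda$.

**Step 3: discarding the hint.** After $J$ applications of (4), we have a hint $S$ at a time $t\le J\lambda K\le N$ with
$$\operatorname{val}(S,t)\ge\mathbb E\,V(W)-J\alpha,\qquad K\Delta(S,t)\le K\Lambda\lambda^{-J}=\alpha^2.$$

The local learner computes $\bar G$, draws an observation from $P_{\bar G}$, and returns the answer $\bar a$ of the server's learner. It uses only $O^t$ and never sees a hint. Given $(O^t,S)$, its output is independent of $W$, so $\mathbb E\,r(\bar a,W)=\mathbb E\,r(\bar a,G)$.

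Drawing from $P_G$ instead would give mean reward at least $\operatorname{val}(S,t)-\alpha$, as in (5). By Pinsker's inequality, Jensen's inequality and (3), the expected total variation distance between $P_G$ and $P_{\bar G}$ is at most $\alpha/\sqrt2$. Hence
$$\mathbb E\,V(W)-\mathbb E\,r(\bar a,W)\le(J+1+1/\sqrt2)\,\alpha.\tag{6}$$

**Step 4: removing the prior.** For fixed $N$, regret is Lipschitz in $W$, uniformly over learners. Choose a finite $\mathcal W_0\subset\mathcal W$ such that every learner's worst regret on $\mathcal W$ exceeds its worst regret on $\mathcal W_0$ by at most $\alpha/10$.

The regret vectors of randomized learners on $\mathcal W_0$ form a convex set. By the separating hyperplane theorem, the minimax regret on $\mathcal W_0$ equals the largest Bayes regret, which (6) bounds. Since $1/\sqrt2+1/10<1$, some learner has regret at most $(J+2)\alpha$ on all of $\mathcal W$. ∎

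The target can supply the required noise itself.

**Corollary 1.** *Fix a public $\pi$ and a finite class $\mathcal A$. Suppose that $\mathcal M$ on $n$ users admits a learner with regret at most $\alpha\in(0,1/2]$ for every behaviour. Put $\Lambda=2+\ln(2|\mathcal Y|)$ and $J=\lceil\ln(2n\Lambda^2/\alpha^2)\rceil$. If the reward is balanced, as HR and NDCG are, then $\mathcal L_{\mathcal M}$ on $\lceil2e\,n\Lambda J\rceil$ users admits a learner with regret at most $2(J+2)\alpha$ for every behaviour.*

*Proof.* The target replaces each of its records by a uniform one with probability $1/2$. This changes $W$ to $\widetilde W=(W+U)/2$. Such behaviours form a convex set and are $1/2$-noisy, so Theorem 2 applies. For a balanced reward, every recommender's regret under $W$ is exactly twice its regret under $\widetilde W$. ∎

By Theorem 1, these reductions preserve privacy exactly. Thus, under their hypotheses, a lower bound for local perturbation with a fixed $\pi$ also applies to every one-shot server release, up to the stated factors.

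### B. When the Server Helps (RQ2)

The assumption on $\pi$ cannot simply be dropped. If $\pi$ is unknown and the reward ignores $y$, the problem contains ordinary central versus local learning. There the gap can be exponential when whole records are protected [2].

With $\pi$ known, the server can still gain by encoding users jointly.

**Proposition 1.** *For every $0<\eta\le1/12$, there are a public $\pi$, two recommenders and a convex set of $\eta$-noisy behaviours with the following property. For every $0<\alpha<\eta/4$, some $1$-SDP server attains regret $\alpha$ with $O(\eta/\alpha^2)$ users, while every local $1$-SDP mechanism needs $\Omega(1/\alpha^2)$ users.*

Taking $\alpha=\eta^2$ for the server, with $\eta$ small, shows that the factor $1/\eta$ in Theorem 2 is optimal up to logarithms.

*Proof.* Take $L=1$ and two equally likely items, identified with bits. Let $Y$ be $X$ flipped with unknown probability $\omega\in[\eta,3\eta]$. The two recommenders have rewards $\mathbf 1[x\ne y]$ and $2\eta$. Choosing between them from an estimate $\hat\omega$ costs at most $|\hat\omega-\omega|$.

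The server forms blocks of $B=\lfloor1/(12\eta)\rfloor$ users. It releases the parity of each block by binary randomized response with budget 1. Comparing this with its own parity, the target obtains one independent sign per block, with mean $\tanh(1/2)(1-2\omega)^B$. On $[\eta,3\eta]$, the derivative of this mean has absolute value at least $B\tanh(1/2)$. For $n\ge B$, clipping and inverting the sample mean therefore gives
$$\mathbb E|\hat\omega-\omega|=O(1/\sqrt{nB})=O(\sqrt{\eta/n}).$$

For a local report $R$, privacy gives $\Pr[X=1\mid R]\in[1/4,3/4]$. Hence $\Pr[Y=1\mid R]$ lies in the same interval, and it is $1$-Lipschitz in $\omega$. One user thus contributes divergence at most $\frac{16}3(\omega-\omega')^2$ between $\omega$ and $\omega'$.

With $N$ users, compare the values $2\eta\pm\rho$, where $\rho=\min\{\eta,1/(8\sqrt N)\}$. By Pinsker's inequality, the two observation laws have total variation distance less than $1/2$. One of these values therefore forces regret at least $\rho/4$. ∎

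### C. Parameter Analysis (RQ3)

Theorem 2 concerns training. We now ask how much a released history can contribute to prediction, even when the target already knows the true model.

Let $\pi$ be uniform on histories without padding. Fix $k$. Constants in this subsection depend only on $k$.

Let $\mathcal G$ be the set of $k$-tuples of distinct items. A function $f:\mathcal G\to\mathbb R$ is *pure* if its sum over any one coordinate, with the other coordinates fixed, is zero. This excludes effects already explained by fewer items. Let $\|f\|^2$ be the mean of $f^2$, and put
$$F(x)=\sum_{\ell=1}^{L-k+1}f(x_\ell,\dots,x_{\ell+k-1}).$$

Suppose that a target response has conditional mean equal to a constant plus $F(X)$. The plaintext history then reduces the mean squared prediction error by $\mathbb EF^2$. For nonzero pure $f$, define the *retained share*
$$\Gamma(\mathcal M,f)=\frac{\mathbb E\big(\mathbb E[F(X)\mid R]\big)^2}{\mathbb EF^2},\qquad R=\mathcal L_{\mathcal M}(X).$$
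For a mechanism that treats users independently, this is exactly the share of the plaintext gain that survives. For a general server, it also grants the target all other users' histories, which only strengthens the upper bound below.

**Theorem 3.** *Let $m$ be sufficiently large in terms of $k$. Let $k\le L\le\sqrt m$, $\epsilon\ge1$ and $\theta=\min\{e^\epsilon,m\}$, and put*
$$\Gamma^*=(\theta/m)^{k-1}\min\{1,L\theta/m\}.$$
*For uniform histories, the following statements hold.*

*(a) Every $\epsilon$-SDP mechanism $\mathcal M$, on any number of users, has $\Gamma(\mathcal M,f)=O(\Gamma^*)$ for some nonzero pure $f$.*

*(b) The mechanism $\mathcal B$ has $\Gamma(\mathcal B,f)=\Omega(\Gamma^*)$ for every nonzero pure $f$.*

*(c) The mechanism of PriCDSR has retained share $O((\theta/m)^{2k})$ for every nonzero pure $f$.*

For $k=1$, a budget of $\ln(m/L)$ is thus enough to keep a constant share, while PriCDSR needs $\ln m-O(1)$. For $k\ge2$, every mechanism needs $\ln m-O(1)$ to keep a constant share of all pure signals.

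We need one fact about pure functions. Given $g\in\mathcal G$, divide $\mathcal G$ into orbits under the item permutations that fix each item of $g$. There are $O(1)$ orbits. An orbit prescribes items of $g$ in some coordinates, and its other $j$ coordinates range over distinct items outside $g$. It has $\Theta(m^j)$ elements.

**Lemma 3.** *For pure $f$ and any such orbit $\mathcal O$, we have $|\sum_{g'\in\mathcal O}f(g')|\le f^*(g)$, where $f^*(g)$ is the sum of $|f|$ over the rearrangements of $g$.*

*Proof.* Keep the prescribed coordinates. Let $\Sigma_i$ sum $f$ over the tuples whose first $i$ free coordinates are items of $g$ and whose remaining free coordinates are not. Purity in the next free coordinate gives $\Sigma_i+\Sigma_{i+1}=0$. Hence $|\Sigma_0|=|\Sigma_j|\le f^*(g)$. ∎

Let $P,P'$ be ordered $k$-tuples of distinct positions, with exactly $j$ positions of $P'$ outside $P$. Given $X_P=g$, the tuple $X_{P'}$ is uniform on an orbit. Since $\|f^*\|\le k!\|f\|$, Lemma 3 gives
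$$|\mathbb E f(X_P)f(X_{P'})|=O(m^{-j})\|f\|^2.\tag{7}$$
Distinct windows have $j\ge1$, so
$$\mathbb EF^2=\Theta(L)\|f\|^2.\tag{8}$$

Estimate (7) also applies to a uniform permutation $\sigma$ of $[m]$, viewed as a history of length $m$. The symmetric matrix with entries $\mathbb E f(\sigma g)f(\sigma g')$ therefore has absolute row sums $O(\|f\|^2)$, and hence operator norm $O(\|f\|^2)$. Consequently, if the law of a random vector $(\Psi_g)_{g\in\mathcal G}$ is invariant under relabelling items, then
$$\mathbb E\Big(\sum_gf(g)\Psi_g\Big)^2=O(\|f\|^2)\sum_g\mathbb E\Psi_g^2.\tag{9}$$

*Proof of Theorem 3.*

**Part (a).** Condition on $R$ and on all entries of $X$ but one. The $m-L+1$ possible completions are mutual neighbours. By Theorem 1, each has posterior probability at most $\zeta=2\theta/m$. By averaging, this bound also holds for the value of one entry given $R$ and any subset of the other entries.

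Let $\mu_g$ be the posterior probability that $g$ occurs as a window. The item $g_1$ occupies at most one position, so
$$\mu_g\le\zeta^{k-1}\sum_\ell\Pr[X_\ell=g_1\mid R]\le\zeta^{k-1}\min\{1,L\zeta\}.$$
Also $\sum_g\mu_g\le L$. Thus $\sum_g\mu_g^2=O(L\Gamma^*)$.

For distinct $t_1,\dots,t_k\le m/2$, put
$$f_t(g)=\prod_{i=1}^k\big(\mathbf 1[g_i=2t_i-1]-\mathbf 1[g_i=2t_i]\big).$$
These functions are pure. Their supports are disjoint, have size $2^k$, and cover a constant fraction of $\mathcal G$. Let $f$ be their sum with independent uniform signs, so that $\|f\|^2=\Theta(1)$.

We have $\mathbb E[F\mid R]=\sum_gf(g)\mu_g$. Its square, averaged over the signs, is at most $2^k\sum_g\mu_g^2$. Some choice of signs therefore gives $\mathbb E(\mathbb E[F\mid R])^2=O(L\Gamma^*)$. Now apply (8).

**Part (b).** For each item $v$ and label $c$, put
$$\xi_{v,c}=\frac1\gamma\Big(\mathbf 1[o_v=c]-\frac{\mathbf 1[o_v\ne0]}{2d}-\frac p2\Big).$$
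Equation (2) gives $\mathbb E[\xi_{v,c}\mid X]=\mathbf 1[z_v=c]$. Define
$$\Psi_g=\sum_{\beta=1}^b\prod_{j=1}^k\xi_{g_j,(\beta,j)},\qquad \Phi=\sum_gf(g)\Psi_g.$$

We first bound $\mathbb E\Phi F$. The outputs of different items are independent given $X$. Hence $\mathbb E[\Phi\mid X]=\sum_Pf(X_P)$, where $P$ ranges over the position tuples labelled $(\beta,1),\dots,(\beta,k)$ for some $\beta$.

Such a tuple has the same position set as a window exactly when it is one of the $s$ sessions, in its natural order. For each window and each $j\ge1$, at most $O(L^j)$ tuples have $j$ positions outside that window. By (7), for large $m$,
$$\mathbb E\Phi F\ge\big(s-O(L^2/m)\big)\|f\|^2=\Omega(L)\|f\|^2.\tag{10}$$

We next bound $\mathbb E\Psi_g^2$. Each label has at most $2s/b$ positions, and $b\ge L\theta/(8km)$. The probability that $i\le k$ specified items have specified labels is therefore at most $(Cp)^i$, for a constant $C$. So the joint law of the states of $g_1,\dots,g_k$ is dominated by a product measure whose factors give mass $1$ to state $0$ and mass $Cp$ to each label.

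By (1) and (2), the joint law of their outputs is dominated by a product measure $\nu^{\otimes k}$, where $\nu(0)=O(1)$ and $\nu(c)=O(p)$ for each label $c$. Regard $\xi_c$ as a function of one output. Expanding its definition and using $p\le1/d$ gives
$$\int\xi_c^2\,d\nu=O(p),\qquad\int|\xi_c\xi_{c'}|\,d\nu=O(p/d)\quad(c\ne c').$$
Hence $\mathbb E\Psi_g^2=O(bp^k+b^2(p/d)^k)=O(bp^k)$. By (9),
$$\mathbb E\Phi^2=O\big(b(m/\theta)^k\big)\|f\|^2.$$

Since $\Phi$ is a function of the release, the Cauchy–Schwarz inequality, (8) and (10) give
$$\Gamma(\mathcal B,f)\ge\frac{(\mathbb E\Phi F)^2}{\mathbb E\Phi^2\;\mathbb EF^2}=\Omega\Big(\frac Lb\Big(\frac\theta m\Big)^k\Big)=\Omega(\Gamma^*).$$
The last step uses $L/b\ge\min\{L,m/\theta\}$.

**Part (c).** We recall how the mechanism of [1] acts on an unpadded history. At each position in turn, it draws the current item with weight $e^\epsilon$. Every other item not yet output has weight $1$, as does the symbol $0$. If the drawn item occurs later, the two entries are swapped. Otherwise the current entry is replaced.

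First omit the symbol $0$. Extend the history to an ordering of all $m$ items, so that replacements become swaps, and continue for $m$ steps. Each permutation arises from exactly one sequence of choices. The nontrivial swaps form a forest on the positions, so the number of cycles equals the number of steps that keep the current item. The output is therefore $\sigma X$, where $\sigma$ is independent of $X$ and has probability proportional to $e^{\epsilon\cdot\mathrm{cycles}(\sigma)}$. This is the classical stagewise description of the Cayley–Mallows law [14].

Now restore $0$. Its probability at each step depends only on the number of earlier nonzero outputs. Given the set of nonzero output positions, the mechanism acts on that subsequence as the version without $0$. The true output is thus distributed as $\sigma X$ with an independent set of positions erased. Erasure cannot increase the retained share, so it suffices to consider $\sigma X$.

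Since $X$ is uniform, $\sigma X$ is independent of $\sigma$. Also, $\sigma^{-1}$ has the same law as $\sigma$. Hence $\mathbb E[F(X)\mid\sigma X]$ is the window sum, evaluated at $\sigma X$, of the pure function $f'(g)=\mathbb Ef(\sigma g)$.

By conjugation invariance, $\Pr[\sigma g=g']$ is constant on each orbit of Lemma 3. By the stagewise description, it is at most $(e^\epsilon/(e^\epsilon+m-k))^k=O((\theta/m)^k)$. Lemma 3 gives $|f'(g)|=O((\theta/m)^k)f^*(g)$, and so $\|f'\|=O((\theta/m)^k)\|f\|$. Applying (8) to $f$ and $f'$ completes the proof. ∎

## VII. Conclusions and Future Work

For a public auxiliary distribution and agnostic learning within a finite class under HR or NDCG, every one-shot server release can be replaced by local perturbation. Privacy is unchanged, and the losses in users and regret are logarithmic in $n$, $1/\alpha$ and the number of target records. For general rewards on convex $\eta$-noisy families, a further factor $1/\eta$ in users suffices and is sometimes necessary. For uniform histories with $L\le\sqrt m$ and $\epsilon\ge1$, an explicit local mechanism keeps the optimal worst-case share of pure $k$-gram signals, up to constants depending on $k$.

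Several limitations remain. The learner in Theorem 2 need not be efficient, and its reports can be long. The proof needs a convex family of behaviours and a learner that selects from its benchmark class. We do not know whether these conditions or the logarithmic losses are necessary. The constants of $\mathcal B$ have not been optimized, and its output is a collection of baskets rather than a sequence. Its performance on real data has not been tested.
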